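# A Short Proof for the α-Neighbor K-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the α-neighbor K-center problem we choose at most K vertices of a finite metric space as centers, so as to minimize the largest distance from a non-center to its α-th nearest center. Khuller, Pless and Sussmann, and Chaudhuri, Garg and Ravi, showed that the problem has a polynomial time 2-approximation for every α ≤ K. We give a simpler proof of this theorem. The algorithm starts from any K centers, and repeatedly opens the worst served vertex and closes the best served center. It never guesses the optimal radius. The analysis is one use of the pigeonhole principle followed by a count of pairs. The same pigeonhole argument also gives a direct proof for the original algorithm of Khuller, Pless and Sussmann.

## 1. Introduction

The K-center problem asks for K facilities that keep every vertex as near as possible to some facility. When facilities can fail, a vertex should have several of them nearby. This leads to the α-neighbor K-center problem, introduced by Krumke [8].

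The input is a set $V$ of $n$ vertices, a symmetric nonnegative distance function $d$ obeying the triangle inequality, and integers $1\le\alpha\le K$. Write

$$\delta(u,S)=\min_{A\subseteq S-\{u\},\ |A|=\alpha}\ \ \max_{a\in A}\ d(u,a)$$

for the distance from $u$ to the α-th nearest vertex of $S$ other than $u$ itself. The goal is to find a set $S\subseteq V$ of at most $K$ centers that minimizes the *radius*

$$R(S)=\max_{u\in V-S}\ \delta(u,S).$$

An algorithm has approximation factor 2 if its radius is always at most twice the minimum. Unless $P=NP$, no polynomial time algorithm has a smaller factor, even for $\alpha=1$ [6].

For $\alpha=1$, a factor of 2 is achieved by the farthest-point rule of Gonzalez [4] and by the threshold method of Hochbaum and Shmoys [5]. For general α, Krumke [8] obtained a factor of 4. Two proofs of the factor 2 followed. Both try out candidate radii and work in the square of the corresponding threshold graph.

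Khuller, Pless and Sussmann [7, Theorem 3.1] choose centers in α rounds, and bound their number by studying a smallest counterexample. Chaudhuri, Garg and Ravi [1] have the simplest earlier proof that we know. They first show, by repeatedly deleting neighborhoods and passing to a residual graph, that a set of induced degree less than α in the squared graph is no larger than an optimal solution. They then use an exchange argument of Favaron [2] to find such a set that also serves every other vertex α times. That argument restores the degree bound after each insertion, and measures progress by the potential $\alpha|S|-|E(S)|$. (The details of [1] and [2] are recounted from memory. None of our proofs depends on them.)

The farthest-point rule has also been used in fault tolerant settings. Gaar and Sinnl [3] use it as a starting heuristic for the present problem. Kumar and Raichel [9] use it to get a factor of 4 when centers must be served as well, and ask whether their approach extends to the present problem.

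### 1.1. Our Results

We reprove the main theorem of [7]: for every $\alpha\le K$, the α-neighbor K-center problem has a polynomial time 2-approximation. The complete proof is Section 2, and it relies on no outside result.

The simplification comes from keeping exactly $K$ centers at all times. Each step is then a single swap, chosen without reference to any radius. There is no invariant to restore, and the optimal radius appears only in the analysis. The table compares the three proofs.

| | Khuller et al. [7] | Chaudhuri et al. [1] | Section 2 |
|---|---|---|---|
| Search over radii | yes | yes | none |
| Structure maintained | independent sets in α rounds | a set of induced degree less than α | any $K$ vertices |
| Comparison with the optimum | smallest counterexample | repeated deletion | pigeonhole |

The ingredients have clear sources. The insertion rule is that of Gonzalez [4]. The statement of Lemma 2.1 is a metric form of the size bound in [1]. Its proof adapts a matching argument that [7, Theorem 3.3] uses for the problem with costs. The count of close pairs is Favaron's potential [2], restricted to sets of one size. Our contribution is the swap algorithm and the short proof that it allows.

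Theorem 3.1 of [7] is phrased as a guarantee for one particular algorithm, so in Section 3 we also prove it in that form. We do not treat the all-neighbor, supplier, weight or cost variants of [7], and we claim no improvement in running time.

## 2. α-Neighbor K-Centers by Swapping

If $K\ge n$ we open every vertex, so assume $\alpha\le K<n$. Fix an optimal solution $S_{OPT}$, and let $r$ be its radius.

Each iteration opens a center at the worst served vertex. It then closes whichever of the $K+1$ centers is best served by the other $K$. Ties are broken arbitrarily.

α-NEIGHBOR SWAP ALGORITHM$(V,d,K,\alpha)$.

> $S_0=$ any set of $K$ vertices.
> **for** $i=1$ to $K^2$ **do**
> &emsp; let $v\in V-S_{i-1}$ maximize $\delta(v,S_{i-1})$.
> &emsp; $T=S_{i-1}\cup\{v\}$.
> &emsp; let $t\in T$ minimize $\delta(t,T)$.
> &emsp; $S_i=T-\{t\}$.
> return a set $S_i$ of smallest radius.
> **end-proc**

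**Lemma 2.1:** *Every set $T$ of more than $K$ vertices contains a vertex $t$ with $\delta(t,T)\le 2r$.*

*Proof.* Let the vertices of $T$ claim distinct centers of $S_{OPT}$ as follows. First, each vertex of $T\cap S_{OPT}$ claims itself. Then the others, one at a time, each claim any unclaimed center within distance $r$. Since $|T|>|S_{OPT}|$, some vertex $t$ finds none.

As $t\notin S_{OPT}$, it has α centers of $S_{OPT}$ within distance $r$. These have already been claimed, by α distinct vertices of $T-\{t\}$. Each claimant is within $r$ of the center it claimed, and hence within $2r$ of $t$. □

**Theorem 2.2:** *For every $\alpha\le K<n$, the swap algorithm returns $K$ centers of radius at most $2r$. Given the distances, it runs in $O(nK^3)$ time.*

*Proof.* Call two distinct vertices *close* if their distance is at most $2r$. Consider an iteration in which $R(S_{i-1})>2r$. Then $\delta(v,S_{i-1})>2r$, so adding $v$ creates at most $\alpha-1$ close pairs of centers. By Lemma 2.1 and the choice of $t$ we have $\delta(t,T)\le 2r$, so removing $t$ destroys at least α close pairs. Thus $S_i$ contains fewer close pairs than $S_{i-1}$.

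Since $S_0$ contains fewer than $K^2$ pairs, this cannot happen in all $K^2$ iterations. Therefore some $S_i$ has radius at most $2r$, and so does the set returned.

Each iteration evaluates $\delta$ at $O(n)$ vertices, and each evaluation takes $O(K)$ time by linear time selection. □

## 3. α-Neighbor K-Centers by Thresholds

The claiming procedure of Lemma 2.1 also analyzes the algorithm of Khuller, Pless and Sussmann, with no need for a smallest counterexample. This section is not needed for Theorem 2.2. We keep the assumption $\alpha\le K<n$ and the notation $S_{OPT}$ and $r$.

For a threshold $\rho$, let $G_\rho$ join distinct vertices at distance at most $\rho$. Let $G_\rho^2$ join distinct vertices that are at most two edges apart in $G_\rho$. The algorithm of [7] runs the procedure below with each pairwise distance as $\rho$, in increasing order. It returns the first set $S$ that has at most $K$ vertices.

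α-NEIGHBOR THRESHOLD ALGORITHM$(G_\rho^2)$.

> $S=\emptyset$.
> **for** round $j=1$ to α **do**
> &emsp; **while** some $v\notin S$ has fewer than $j$ neighbors in $S$ in $G_\rho^2$ **do**
> &emsp;&emsp; $S=S\cup\{v\}$.
> **end-proc**

**Theorem 3.1 ([7]):** *For every $\alpha\le K<n$, the above algorithm returns at most $K$ centers of radius at most $2r$.*

*Proof.* After round α, every non-center has α centers within distance $2\rho$. Since $r$ is one of the pairwise distances, it suffices to show that $|S|\le K$ when $\rho=r$. Adjacency below refers to $G_r^2$.

A center chosen in round $j$ has at most $j-1$ neighbors among the centers chosen before it. It already had at least $j-1$ neighbors in $S$ when the round began. Hence centers of the same round are never adjacent.

Suppose $|S|>K$. Run the claiming procedure on $T=S$, taking the vertices of $S-S_{OPT}$ in the order in which they were chosen. Let $t$ be the first vertex that finds nothing to claim, and let $j$ be its round. As in Lemma 2.1, α distinct vertices of $S-\{t\}$ have claimed centers within distance $r$ of $t$. All of these claimants are adjacent to $t$, so at most $j-1$ of them were chosen before $t$.

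A claimant chosen after $t$ must have claimed itself, so it lies within distance $r$ of $t$. Such claimants are therefore adjacent to one another as well as to $t$. They come from distinct rounds among $j+1,\dots,\alpha$, so there are at most $\alpha-j$ of them. This allows only $(j-1)+(\alpha-j)=\alpha-1$ claimants in all, a contradiction. □
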